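# How Far Can Looking Ahead Go? A Sharp Separation Between Causal and Masked Pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked self-supervised learning (SSL) tends to produce better classification features than autoregressive SSL. Zhang et al. (2024) explained this gap through the spectrum of a co-occurrence matrix, and narrowed it by predicting a random token from a window of future positions. In this paper, we determine how far any choice of future targets can go within their spectral framework. We consider documents of length $s$ that mention their class $n$ times on average and contain at most $m$ distractor tokens. Masked SSL learns the class once $n\ge m+O(1)$. For the best causal objective, we prove that the threshold is $(1+o(1))\,m\ln^2(s/m)/\pi^2$ as $m$ and $s/m$ grow. Below it, every causal objective, at every feature dimension, admits a distribution on which all optimal encoders classify at chance. Uniform windows lose a polynomial factor, whereas a new inverse-square-root objective attains the threshold. On templated documents the separation is larger: masked SSL needs one feature per class, while every causal objective optimized to inverse-polynomial accuracy needs $\Omega(s/(n\ln s))$ features.

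## 1 Introduction

Generative SSL learns representations by predicting one part of a sequence from another. Autoregressive models such as GPT (Radford et al., 2018) look ahead from a prefix, and masked models such as BERT (Devlin et al., 2019) look around from a random set of visible tokens. Zhang et al. (2024) compared the two through a spectral loss. They bounded the classification error by the singular values of a co-occurrence matrix and showed, on a toy model, that masking makes these values smaller. This led them to a *diversity-enhanced* objective, which predicts a random one of the next $w$ tokens and improves classification in their experiments.

Their analysis leaves open how much of the gap can be closed in this way. One could widen the window, weight the offsets, favor certain prefixes, or tell the model which position to predict. An upper bound on the error cannot show whether any of these designs matches masking.

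In this paper, we optimize over all of them. We ask how often a document must mention its class before pretraining prefers the class to irrelevant but predictable words. For masked SSL, the class only has to be slightly more frequent than the distractors. For objectives that condition on a prefix, an additional squared logarithm is necessary and sufficient. Table 1 summarizes the results.

**Table 1.** Worst-case requirements for learning $r$ classes from documents of length $s$, with $r$ and the mask ratio fixed. The last column assumes inverse-polynomial optimization accuracy.

| Objective | Mentions needed against $m$ distractor tokens | Features needed on templates with $n$ mentions |
|---|---|---|
| Masked | $m+O(1)$ | at most $r$ |
| Uniform window, any $w\le s/6$ | $\Omega(m\,(s/m)^{1/3})$ | $\Omega(s/(n\ln s))$ |
| Best causal objective | $(1+o(1))\,m\ln^2(s/m)/\pi^2$ | $\Omega(s/(n\ln s))$ and $O(s/n)$ |

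Our contributions are the following.

- We prove a classification lower bound that holds for every causal objective. It concerns the actual error of exact minimizers, and it applies to nonlinear classifiers as well.
- We propose an inverse-square-root objective that matches this bound, including its leading constant, and we show that uniform windows are polynomially worse.
- For templated documents, we determine up to a logarithm the feature dimension that causal pretraining requires.

## 2 Related Work

**Generative SSL with Future Targets.** Multi-token prediction (Gloeckle et al., 2024) and the diversity-enhanced objective (Zhang et al., 2024) supervise a short window of future tokens. Peng et al. (2026) report that power-law weights can outperform uniform weights when the window is large. We derive a power law from a worst-case optimality criterion.

**Theoretical Understanding of SSL.** The spectral loss is due to HaoChen et al. (2021), and the closest work to ours is its application to generative SSL by Zhang et al. (2024). It is known that competing features can suppress one another (Chen et al., 2021), and that a task survives spectral pretraining to the extent that it lies in the leading eigenspace (see Luthra et al., 2026). Theorem 4.1 is an instance of that principle. Recent theory also gives downstream guarantees for token prediction (Wang, 2026), treats causal and masked in-context learning together (Liu et al., 2026), and compares masked regression with PCA (Wortsman et al., 2026). To our knowledge, no earlier result separates masked pretraining from all weightings of prefixes and future targets, or identifies an optimal weighting.

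**Triangular Matrices.** Our tools come from the study of triangular truncation, whose logarithmic growth was established through the Hilbert matrix by Kwapień and Pełczyński (1970). The factorization norm of the $s\times s$ triangular all-ones matrix is asymptotic to $(\ln s)/\pi$ (Angelos et al., 1992; Mathias, 1993). Its square-root factorization goes back to Bennett (1977) and is standard in private counting (Fichtenberger et al., 2023; Henzinger et al., 2025). We borrow its coefficients. These results do not directly give our lower bound, because an objective need not factorize that matrix and may weight target positions arbitrarily.

## 3 Mathematical Formulation

We use the two stages of Zhang et al. (2024): pretraining with the population spectral loss, followed by classification on frozen features.

### 3.1 Pretraining Objectives

A document is a random sequence $x=(x_1,\dots,x_s)$ over a finite vocabulary. An *objective* is a distribution $\mu$ of a pair $(\omega,J)$, drawn independently of the document. The *view* $\omega$ ranges over a finite set and determines the visible positions $S_\omega\subseteq[s]$. The target position satisfies $J\notin S_\omega$. The context and the target are
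$$X=(\omega,x_{S_\omega}),\qquad X^+=x_J .$$
We write $p_\omega>0$ and $q_j$ for the marginals of $\mu$. For a set of positions $B$, we write $\mu(\omega,B)$ and $q(B)$ for the corresponding sums.

**Masked SSL.** The view hides a uniformly random set of $\rho s$ positions, where $\rho s\in\{1,\dots,s-1\}$, and $J$ is uniform on that set.

**Causal SSL.** An objective is *causal* if every $S_\omega$ is a prefix $\{1,\dots,k(\omega)\}$, possibly empty. There is no other restriction. In particular, the view may reveal the target position, as in the query stream of XLNet (Yang et al., 2019).

**Uniform windows.** In a *$w$-window objective*, the view is the prefix length $k\ge1$. All $k\le s-w$ have the same positive probability, and for these $J$ is uniform on $\{k+1,\dots,k+w\}$. Longer prefixes may be handled in any way. The case $w=1$ is next-token prediction, and $w\ge2$ is the diversity-enhanced objective.

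### 3.2 The Objectives as Matrix Decompositions

An unrestricted encoder $f(X)\in\mathbb R^t$ and token embeddings $W_v\in\mathbb R^t$ are trained to minimize
$$\mathcal L(f,W)=-2\,\mathbb E\big[f(X)^\top W_{X^+}\big]+\mathbb E\big[(f(X)^\top W_{X^-})^2\big],$$
where $X^-$ is an independent copy of the target. Omitting the factor 2 only rescales the minimizers. The *excess loss* is $\mathcal L-\min\mathcal L$.

Let $\bar A_{X,v}=P(X,v)/\sqrt{P(X)P(v)}$ be the normalized co-occurrence matrix. Expanding the square, as in Theorem 3.1 of Zhang et al. (2024), gives
$$\mathcal L(f,W)=\|\bar A-FW'^\top\|_F^2-\|\bar A\|_F^2, \tag{1}$$
where $F$ and $W'$ have rows $\sqrt{P(X)}f(X)^\top$ and $\sqrt{P(v)}W_v^\top$. The matrix $\bar A$ represents the operator $Tg=\mathbb E[g(X^+)\mid X]$ between the $L^2$ spaces of targets and contexts.

### 3.3 Downstream Task

The vocabulary contains $r\ge2$ *class words* $1,\dots,r$. A *skeleton* $\xi$ is a random sequence of non-class words and placeholders. The label $y$ is uniform on $[r]$ and independent of $\xi$, and the document is obtained by writing $y$ in every placeholder. We call the placeholder positions *mentions* and denote their set by $I$.

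The loss constrains $f$ only on contexts of positive probability. We therefore represent a document by the pooled feature $\bar f(x)=\sum_\omega p_\omega f(\omega,x_{S_\omega})$.

**Success.** An objective *succeeds* on a distribution if, for every minimizer, some linear classifier on $\bar f$ is correct on every document in the support with at least two mentions.

**Failure.** An encoder is *label-blind* if $f(X)$ is almost surely a function of the skeleton context $X^\circ=(\omega,\xi_{S_\omega})$. The features of all views of a document are then jointly independent of $y$, so every classifier built on them has error $1-1/r$. An objective *fails* if all of its minimizers are label-blind.

## 4 A Theoretical Comparison between Masked SSL and All Causal Objectives

All proofs are in Appendix A.

### 4.1 When Pretraining Keeps the Label

The class competes with the rest of the document for the $t$ available dimensions. Its strength is
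$$\lambda=\frac{\mathbb E\,\psi(X^\circ)^2}{P(J\in I)},\qquad \psi(X^\circ)=\mathbf 1[I\cap S_\omega\ne\emptyset]\;P(J\in I\mid X^\circ), \tag{2}$$
with $\lambda=0$ if $P(J\in I)=0$. Let $G_0$ be the space of target functions that take a common value on the class words. Let $\beta_1\ge\beta_2\ge\cdots$ be the squared singular values of $T$ on $G_0$, padded with zeros.

**Theorem 4.1.**

1. If $\beta_t>\lambda$, the objective fails.
2. Some pair $(f,W)$ with $f$ label-blind has excess loss at most $(r-1)(\lambda-\beta_t)_+$.
3. Suppose $t\ge r-1$ and $\lambda>\beta_{t-r+2}$. Then every label-blind encoder has excess loss at least $(r-1)(\lambda-\beta_{t-r+2})$. If also every pair $i<j$ has a view with $i\in S_\omega$ and $\mu(\omega,j)>0$, the objective succeeds.

### 4.2 Classification with Sparse Distractors

**Data model.** One non-class word is a *filler*, and all the others are *distractors*. Let $\mathcal D(n,m)$ contain all distributions, over all finite vocabularies, such that $\mathbb E|I|\ge n$ and every document has at most $m$ distractor tokens. The locations of the mentions and the locations and identities of the distractors may depend on one another arbitrarily. Throughout,
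$$2\le m\le s/2,\qquad L=\ln(s/m).$$

#### 4.2.1 Masked SSL and Uniform Windows

We first show that masked SSL is optimal among all objectives, up to an additive constant.

**Theorem 4.2.** If $t\ge r+1$ and $n\ge m+\frac1\rho+\frac2{1-\rho}$, masked SSL succeeds on all of $\mathcal D(n,m)$. No objective succeeds on all of $\mathcal D(m,m)$, for any $t$.

Masking thus ranks the class and the distractors by their counts, wherever they occur. A window is sensitive to their arrangement. A narrow window undervalues scattered mentions, and a wide window undervalues mentions confined to one passage.

**Theorem 4.3.** Fix $t$ and a $w$-window objective with $w\le s/6$. For every positive integer $n\le\frac14(m-1)^{2/3}s^{1/3}$, the objective fails on some member of $\mathcal D(n,m)$. If $w\le m-1$, this holds for every positive integer $n\le s/4$.

Zhang et al. (2024) use $w=2$ in their main experiments. In our model, three distractor tokens then suffice to hide a class word that fills a quarter of the document.

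#### 4.2.2 A Lower Bound for Every Causal Objective

A natural response is to combine windows of many widths. Our main theorem limits this and every other causal design.

**Theorem 4.4.** There is an absolute constant $L_0$ such that the following holds when $L\ge L_0$. For every causal objective and every $t$, the objective fails on some member of $\mathcal D(n,m)$ with
$$n=\frac{m-1}{\pi^2}\,(L-5\ln L)^2 .$$

The example uses $2t+2$ distractor words. The first token announces a random word, which later appears in one burst of at most $m-1$ tokens. Class mentions occur independently, with a density that decays like the inverse of the distance from a chosen starting point, adjusted for the target marginal $q$. The task itself is easy. By independence, $P(|I|\le1)\le2\,\mathbb E\,2^{-|I|}\le2e^{-n/2}$, so masked SSL has error at most $2e^{-n/2}$ on the same data whenever Theorem 4.2 applies.

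The intuition is as follows. There are about $L$ scales of distance between a prefix and its target, and the announced burst is predictable at all of them. The class offers only $n/L$ mentions per scale. Since (2) is quadratic in the mentions and normalized by their total, each scale rewards the class in proportion to $n/L^2$ and the burst in proportion to $m$. Reweighting the scales affects both alike. The proof makes this precise with Hilbert's inequality.

#### 4.2.3 An Optimal Causal Objective

This picture suggests giving every scale the same squared weight. Let
$$c_d=4^{-d}\binom{2d}{d}\sim\frac1{\sqrt{\pi d}},\qquad Z_k=\sum_{j=k+1}^s c_{j-k-1}.$$
We propose the *inverse-square-root objective*, whose view is the prefix length:
$$\mu(k,j)=\frac{Z_k\,c_{j-k-1}}{8s^2}\quad(1\le k<j\le s),\qquad \mu(0,j)=\frac1s-\sum_{k=1}^{j-1}\mu(k,j). \tag{3}$$
A nonempty prefix predicts the token at distance $d$ with probability roughly proportional to $d^{-1/2}$. The empty prefix serves to make the target position uniform. The objective does not depend on $n$, $m$ or the data.

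**Theorem 4.5.** If $t\ge r+1$ and $n\ge m\,(L/\pi+14)^2$, the objective (3) succeeds on all of $\mathcal D(n,m)$.

For any $t\ge r+1$, let $n^\star(s,m)$ be the infimum of those $n$ for which some causal objective succeeds on all of $\mathcal D(n,m)$. Theorems 4.4 and 4.5 give
$$n^\star(s,m)=(1+o(1))\,\frac{m}{\pi^2}\ln^2\frac sm\qquad\text{as } m\to\infty\text{ and } s/m\to\infty .$$
For fixed $m$, the two bounds differ asymptotically by the factor $m/(m-1)$.

### 4.3 Classification on Templated Documents

In the toy model of Zhang et al. (2024), tokens are independent given the class and each position has its own words. We now keep these properties and make the mentions sparse. Let $\mathcal T(n)$ contain all distributions with $\mathbb E|I|\ge n$ whose skeleton has independent tokens. The number of distractors is no longer bounded.

**Theorem 4.6.** Let $n$ be an integer with $2\le n\le s/5$.

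1. If $t\ge r$ and $\gamma=n-\frac1\rho-\frac2{1-\rho}>0$, masked SSL succeeds on all of $\mathcal T(n)$, and every label-blind encoder has excess loss at least $\gamma/s$.
2. For every causal objective and every $t$, some member of $\mathcal T(n)$ admits a label-blind encoder with excess loss at most $r\cdot4^{-\lfloor s/(5n)\rfloor/t}$.
3. Let $N=\lceil s/\lfloor n/2\rfloor\rceil$ and $t\ge N+r-1$. There is a causal objective for which every label-blind encoder has excess loss at least $n/(4Ns)$ on all of $\mathcal T(n)$.

The example in part 2 is a fixed text with mentions inserted at random into one passage. If optimization to accuracy $\delta<1$ is to exclude chance-level classification, a causal objective needs
$$t\ge\frac{\lfloor s/(5n)\rfloor}{\log_4(r/\delta)}.$$
For fixed $r$ and $\delta=s^{-3}$, part 3 shows that this is tight up to a logarithm. Masked SSL needs only $r$ features.

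### 4.4 Discussion

Our results support the proposal to diversify autoregressive targets, and they locate its limit. Against sparse distractors, the right distribution of offsets reduces a polynomial loss to a squared logarithm, and no causal design removes that factor. On templates, no distribution of offsets brings the required dimension close to that of masking when mentions are few.

The results do not contradict the classification guarantee of Zhang et al. (2024), which is informative when a single target token usually determines the label. Here most tokens carry no label.

We share their idealizations: the loss is spectral rather than cross-entropy, the encoder is unrestricted, and the masked context does not reveal which hidden position is the target. Our lower bounds concern the features passed to the prediction head, and they assume that a causal context contains the whole prefix. We have not run experiments, and we make no claim about the generation quality of (3).

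## 5 Conclusion

In this paper, we compared masked pretraining with the entire family of causal objectives under the spectral loss. The best causal objective needs asymptotically $\ln^2(s/m)/\pi^2$ times as many class mentions as masking, and inverse-square-root look-ahead attains this factor. On templated documents with few mentions, causal pretraining needs a feature dimension that is almost linear in the document length. Whether these separations persist under cross-entropy remains open.

## Impact Statement

This is a theoretical study of idealized pretraining objectives, and we foresee no direct societal risk from it.

## References

Angelos, J. R., Cowen, C. C., and Narayan, S. K. Triangular truncation and finding the norm of a Hadamard multiplier. *Linear Algebra Appl.*, 170, 1992.

Bennett, G. Schur multipliers. *Duke Math. J.*, 44, 1977.

Chen, T., Luo, C., and Li, L. Intriguing properties of contrastive losses. *NeurIPS*, 2021.

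Devlin, J., Chang, M.-W., Lee, K., and Toutanova, K. BERT: Pre-training of deep bidirectional transformers for language understanding. *NAACL*, 2019.

Eckart, C. and Young, G. The approximation of one matrix by another of lower rank. *Psychometrika*, 1, 1936.

Fichtenberger, H., Henzinger, M., and Upadhyay, J. Constant matters: Fine-grained error bound on differentially private continual observation. *ICML*, 2023.

Gloeckle, F., Youbi Idrissi, B., Rozière, B., Lopez-Paz, D., and Synnaeve, G. Better & faster large language models via multi-token prediction. *ICML*, 2024.

HaoChen, J. Z., Wei, C., Gaidon, A., and Ma, T. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.

Hardy, G. H., Littlewood, J. E., and Pólya, G. *Inequalities*. Cambridge University Press, 1952.

Henzinger, M., Kalinin, N. P., and Upadhyay, J. Normalized square root: Sharper matrix factorization bounds for differentially private continual counting. arXiv:2509.14334, 2025.

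Kwapień, S. and Pełczyński, A. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 34, 1970.

Liu, C., Xie, C., Tan, F., Zeng, Y., and Zhu, L. A unified framework for in-context learning with causal and masked language models. arXiv:2607.04081, 2026.

Luthra, A., Bryant, L., Zhu, T., and Galanti, T. Which tasks survive self-supervised learning? arXiv:2609.38393, 2026.

Mathias, R. The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.*, 14, 1993.

Peng, B., Gigant, T., and Quesnelle, J. Efficient pre-training with token superposition. arXiv:2605.06546, 2026.

Radford, A., Narasimhan, K., Salimans, T., and Sutskever, I. Improving language understanding by generative pre-training. Technical report, 2018.

Wang, S. Learning representations through token prediction: Geometry, approximation, and downstream guarantees. arXiv:2608.30072, 2026.

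Wortsman, A., Gerace, F., Loureiro, B., and Lu, Y. M. A random matrix theory of masked self-supervised regression. arXiv:2601.23208, 2026.

Yang, Z., Dai, Z., Yang, Y., Carbonell, J., Salakhutdinov, R., and Le, Q. V. XLNet: Generalized autoregressive pretraining for language understanding. *NeurIPS*, 2019.

Zhang, Q., Du, T., Huang, H., Wang, Y., and Wang, Y. Look ahead or look around? A theoretical comparison between autoregressive and masked pretraining. *ICML*, 2024. arXiv:2407.00935.

## A Proofs

We use the Courant–Fischer principle and two classical results.

- **Eckart and Young (1936).** The best Frobenius approximations of rank at most $t$ to a matrix are its truncated singular value decompositions.
- **Hilbert's inequality** (Hardy et al., 1952, Chapter IX). For every square-summable real sequence $(a_v)$,
$$\sum_{u\ge0}\Big(\sum_{v\ge0}\frac{a_v}{u+v+1}\Big)^2\le\pi^2\sum_{v\ge0}a_v^2 .$$

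### A.1 Proof of Theorem 4.1

The class words are equally likely as targets. Hence the orthogonal complement $G_1$ of $G_0$ consists of the functions that are supported on the class words and sum to zero. It has dimension $r-1$, unless $P(J\in I)=0$, in which case it is trivial and $\lambda=0$.

The label is independent of $(\xi,\omega,J)$. The context consists of $X^\circ$, together with $y$ if a mention is visible. Therefore $Tg$ is a function of $X^\circ$ for $g\in G_0$, and
$$T\varphi=\varphi(y)\,\psi(X^\circ)\qquad\text{for }\varphi\in G_1 .$$
Since $\mathbb E\varphi(y)=0$, the space $TG_1$ is orthogonal to all functions of $X^\circ$. Also $\|T\varphi\|^2=\lambda\|\varphi\|^2$. Up to zeros, the squared singular values of $T$ are thus the $\beta_i$ together with $r-1$ copies of $\lambda$.

*Part 1.* If $\beta_t>\lambda$, every optimal product $FW'^\top$ in (1) has rank $t$, and its column space corresponds to a subspace of $TG_0$. The matrix $F$ has only $t$ columns, so it has the same column space. Hence $f$ is label-blind.

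*Loss bounds in parts 2 and 3.* Projecting the range of $T$ onto the functions of $X^\circ$ preserves $T$ on $G_0$ and annihilates it on $G_1$. So the least loss of a label-blind encoder is $-\sum_{i\le t}\beta_i$. The unrestricted optimum replaces at most $r-1$ of these terms, each at least $\beta_t$, by $\lambda$. This gives part 2. Replacing the last $r-1$ terms gives the bound in part 3.

*Success in part 3.* At most $t$ squared singular values are at least $\lambda>0$. So the coordinates of every optimal $f$ span a space containing $TG_1$. For each class $c$, there is therefore a vector $u_c$ with
$$u_c^\top\bar f(x)=\big(\mathbf 1[y=c]-\tfrac1r\big)\sum_\omega p_\omega\,\psi(\omega,\xi_{S_\omega}).$$
If the document has mentions $i<j$, then $\psi>0$ at any view with $i\in S_\omega$ and $\mu(\omega,j)>0$. The largest score is then attained only at $c=y$. ∎

### A.2 Proof of Theorem 4.2

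*The class.* Put $\nu=\mathbb E|I|$, so that $P(J\in I)=\nu/s$. Condition on $I$, with $|I|=i\ge1$, and on a target in $I$. All other mentions are hidden with probability at most $\rho^{i-1}$. Since $i\rho^{i-1}\le1+\rho+\dots+\rho^{i-1}\le1/(1-\rho)$,
$$\mathbb E\psi=P(J\in I,\ I\cap S_\omega\neq\emptyset)\ge\frac{\nu-1/(1-\rho)}s .$$
Using $\mathbb E\psi^2\ge(\mathbb E\psi)^2$, we obtain for every skeleton distribution
$$\lambda\ge\frac{\nu-2/(1-\rho)}s. \tag{4}$$

*The distractors.* Let $H$ be the hidden set. Two given positions are both hidden with a probability $\rho'\in[0,\rho^2]$. For real numbers $g_j$,
$$\mathbb E_H\Big(\frac1{\rho s}\sum_{j\in H}g_j\Big)^2=\frac{\rho\sum_jg_j^2+\rho'\sum_{j\ne j'}g_jg_{j'}}{\rho^2s^2}. \tag{5}$$
Let $g$ be supported on distractor words, and put $g_j=g(x_j)$. At most $m$ of these numbers are nonzero, so (5) is at most $(m-1+1/\rho)\sum_jg_j^2/s^2$. By Jensen's inequality, $\|Tg\|^2$ is at most the average of (5) over documents. Moreover, $\|g\|^2=\mathbb E\sum_jg_j^2/s$. These functions have codimension at most two in $G_0$, so
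$$\beta_3\le\frac{m-1+1/\rho}s<\lambda .$$
Theorem 4.1(3) gives success.

*Optimality.* Choose two disjoint $m$-sets uniformly at random. Use one as $I$, and fill the other with a single word drawn uniformly from $t+1$ distractors. By symmetry, the calculation in A.1 gives $\|Tg\|^2=\lambda\|g\|^2$ on the $t$-dimensional space of zero-sum functions supported on these distractors. Hence $\beta_t\ge\lambda$, and Theorem 4.1(2) provides a label-blind minimizer. Every document has $m\ge2$ mentions, so the objective does not succeed. ∎

### A.3 Proof of Theorem 4.3

We begin with a construction that is also used in A.4. Let $B\subseteq\{2,\dots,s\}$. An *announced burst on $B$* draws $z$ uniformly from $t+1$ values, independently of $I$. It writes the $z$-th of $t+1$ title words at position 1, and the $z$-th of $t+1$ separate body words at every position of $B$. The mentions avoid $\{1\}\cup B$, and all remaining positions hold the filler.

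**Lemma A.1.** For a causal objective with $q(B)>0$, an announced burst on $B$ gives
$$\beta_t\ge\beta(B):=\sum_{\omega:\,k(\omega)\ge1}\frac{\mu(\omega,B)^2}{p_\omega\,q(B)}.$$

*Proof.* Let $g$ be supported on the body words and sum to zero. Then $\|g\|^2=q(B)\,\mathbb Eg(z)^2$. Every nonempty prefix reveals $z$, so $Tg=g(z)\mu(\omega,B)/p_\omega$ there, while $Tg=0$ on empty prefixes. Thus $\|Tg\|^2=\beta(B)\|g\|^2$ on a $t$-dimensional subspace of $G_0$. ∎

For the theorem, put $h=\min(m-1,w)$ and place a burst on $B=\{w+1,\dots,w+h\}$. Let $p$ be the common probability of the prefixes $k\le s-w$. Then $q_j=p$ for $w<j\le s-w$. The overlaps $o_k=|B\cap\{k+1,\dots,k+w\}|$ sum to $hw$, and fewer than $2w$ of them are nonzero. By Cauchy–Schwarz,
$$\beta_t\ge\frac{\sum_ko_k^2}{hw^2}>\frac h{2w}.$$

The set $U=\{2w+1,\dots,s-w\}$ has at least $s/2\ge n$ elements. We consider two ways to place the mentions.

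- Each position of $U$ is a mention independently with probability $\theta=n/|U|$. Then $\psi\le\theta P(J\in U\mid\omega)$ and $P(J\in I)=\theta q(U)$. Hence $\lambda\le\theta\le2n/s$.
- The set $I$ is a fixed interval of $n$ positions in $U$. Then $\psi\le n/w$, it vanishes unless $k\in I$, and $P(J\in I)=np$. Hence $\lambda\le n^2/w^2$.

If $h=w$, the first choice gives $\lambda\le1/2=h/(2w)$ for all $n\le s/4$. Otherwise $h=m-1$ and $n^3\le h^2s/64$, so
$$\min\Big(\frac{2n}s,\frac{n^2}{w^2}\Big)\le\sqrt{\frac{2n^3}{sw^2}}<\frac h{2w}.$$
In both cases one of the choices has $\lambda<\beta_t$, and Theorem 4.1(1) applies. ∎

### A.4 Proof of Theorem 4.4

If all prefixes are empty, every encoder is label-blind. We assume otherwise.

Split $\{2,\dots,s\}$ into consecutive blocks $B_1,\dots,B_K$ of length $m-1$, followed by at most one shorter block. Then $K\ge\lfloor s/m\rfloor\ge e^L-1$. Put
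$$R=\frac{(L-5\ln L)^2}{\pi^2},\qquad M=\lfloor K/L\rfloor,\qquad \Delta=\sum_{d=\lfloor R\rfloor+2}^{M}\frac1d .$$
For $L\ge L_0$, we have $M\ge e^L/(2L)\ge R+2$ and $R+1\le L^2$. Consequently,
$$\Delta\ge\ln M-\ln(R+1)-1\ge L-4\ln L. \tag{6}$$

**Step 1: placing the distractor.** Write $Q_b=q(B_b)$. For views with $k(\omega)\ge1$, define
$$C_{\omega b}=\frac{\mu(\omega,B_b)}{\sqrt{p_\omega Q_b}},$$
with $C_{\omega b}=0$ if $Q_b=0$. Let $\beta=\max_b\sum_\omega C_{\omega b}^2$, where the maximum includes the shorter block, and let $b^*$ attain it. Every nonempty prefix has its target in some block, so $\beta>0$. Place an announced burst on $B_{b^*}$. It uses at most $m$ tokens, and Lemma A.1 gives $\beta_t\ge\beta$.

**Step 2: choosing where the mentions start.** Let $\kappa(\omega)$ be the index of the block containing position $k(\omega)$, with $\kappa(\omega)=0$ if $k(\omega)\le1$. Causality gives $C_{\omega b}=0$ for $b<\kappa(\omega)$. For $0\le\tau\le K-M$, define
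$$E_\tau=\sum_{\omega:\,\kappa(\omega)>\tau}\Big(\sum_{b=\tau+1}^{\tau+M}\frac{C_{\omega b}}{b-\tau}\Big)^2 .$$
Fix $\omega$, and substitute $u=\kappa(\omega)-1-\tau\ge0$ and $v=b-\kappa(\omega)\ge0$. Then $b-\tau=u+v+1$. All terms are nonnegative, so Hilbert's inequality bounds the contribution of $\omega$ to $\sum_\tau E_\tau$ by $\pi^2\sum_{b\le K}C_{\omega b}^2$. Summing over $\omega$ gives $\sum_\tau E_\tau\le\pi^2K\beta$. There are at least $K(1-1/L)$ values of $\tau$, so we can fix one with
$$E_\tau\le\frac{\pi^2\beta}{1-1/L}. \tag{7}$$

**Step 3: choosing the mention probabilities.** Let $U=\{\tau+1,\dots,\tau+M\}\setminus\{b^*\}$, so that $|U|>R$. If at least $R$ indices in $U$ have $Q_b=0$, fill those blocks with mentions. Then $|I|\ge n$ and $\lambda=0<\beta_t$, and we are done.

Otherwise, for $b\in U$ and a parameter $a>0$, put
$$\theta_b=\min\Big\{1,\frac{a}{(b-\tau)\sqrt{Q_b}}\Big\},$$
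with $\theta_b=1$ if $Q_b=0$. The sum $\sum_{b\in U}\theta_b$ is continuous in $a$, is below $R$ for small $a$, and equals $|U|$ for large $a$. Choose $a$ so that it equals $R$. Make each position of $B_b$, for $b\in U$, a mention independently with probability $\theta_b$. Then $\mathbb E|I|=(m-1)R=n$.

**Step 4: bounding the strength of the class.** Put $v_b=\theta_b\sqrt{Q_b}\le a/(b-\tau)$. A view can contain a mention only if $\kappa(\omega)>\tau$. Mentions beyond the prefix are independent of the visible skeleton, so
$$\psi\le\mathbf 1[\kappa(\omega)>\tau]\sum_{b\in U}\frac{\theta_b\,\mu(\omega,B_b)}{p_\omega}=\frac{\mathbf 1[\kappa(\omega)>\tau]}{\sqrt{p_\omega}}\sum_{b\in U}C_{\omega b}v_b .$$
Hence $\mathbb E\psi^2\le a^2E_\tau$.

At most $\lfloor R\rfloor$ indices have $\theta_b=1$, and every other index in $U$ has $v_b=a/(b-\tau)$. Counting $b^*$ as well, we lose at most $\lfloor R\rfloor+1$ terms of the sum $\sum_{d\le M}a/d$. Therefore $\sum_{b\in U}v_b\ge a\Delta$. By Cauchy–Schwarz,
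$$P(J\in I)=\sum_{b\in U}\theta_bQ_b\ge\frac{(\sum_{b\in U}v_b)^2}{\sum_{b\in U}\theta_b}\ge\frac{a^2\Delta^2}R .$$
Combining these bounds with (6) and (7),
$$\lambda\le\frac{R\,E_\tau}{\Delta^2}\le\frac{\beta}{1-1/L}\Big(\frac{L-5\ln L}{L-4\ln L}\Big)^2<\beta\le\beta_t .$$
The strict inequality holds because the ratio in parentheses lies in $(0,1-1/L)$ for $L\ge L_0$. Theorem 4.1(1) completes the proof. ∎

### A.5 Proof of Theorem 4.5

The numbers $c_d$ are the Taylor coefficients of $(1-z)^{-1/2}$. They decrease from $c_0=1$ and satisfy Wallis's bound $c_d^2\le1/(\pi d)$ for $d\ge1$. In particular, $c_d\le(d+1)^{-1/2}$ for all $d\ge0$. Thus
$$\sum_{u=0}^dc_uc_{d-u}=1,\qquad\sum_{d=0}^{D-1}c_d\le2\sqrt D. \tag{8}$$
We set $c_d=0$ for $d<0$.

By (8), $\sum_{k\ge1}\mu(k,j)\le4s/(8s^2)=1/(2s)$. So (3) is a probability distribution with $q_j=1/s$ and $p_0\ge1/2$. For $k\ge1$, we have $p_k=Z_k^2/(8s^2)$, and hence
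$$\frac{\mu(k,j)}{\sqrt{p_k}}=\frac{c_{j-k-1}}{\sqrt8\,s}. \tag{9}$$

**Step 1: an upper bound for the distractors.** Let $g$ be supported on distractor words, and put $g_j=g(x_j)$. By Jensen's inequality and (9),
$$\|Tg\|^2\le\mathbb E\sum_k\frac1{p_k}\Big(\sum_j\mu(k,j)g_j\Big)^2\le\frac1{8s^2}\,\mathbb E\Big[16m\sum_jg_j^2+\sum_{j,j'}\Gamma_{jj'}g_jg_{j'}\Big].$$
The first term accounts for $k=0$, and $\Gamma_{jj'}=\sum_{k\ge1}c_{j-k-1}c_{j'-k-1}$. With $d=|j-j'|$,
$$0\le\Gamma_{jj'}\le\sum_{u=0}^sc_uc_{u+d}\le\sum_{u=0}^dc_uc_{d-u}+\sum_{u=d+1}^s\frac1{\pi u}\le2+\frac1\pi\ln\frac s{d+1}.$$

Restrict $\Gamma$ to the at most $m$ distractor positions of a document. The $i$-th nearest of them to a given position has $d+1\ge i/2$. Since $m!\ge(m/e)^m$, every row sum is at most
$$\sum_{i=1}^m\Big(2+\frac1\pi\ln\frac{2s}i\Big)\le m\Big(\frac L\pi+3\Big).$$
The restricted matrix is symmetric and nonnegative, so this also bounds its norm. As in A.2, we conclude that
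$$\beta_3\le\frac{m\,(L/\pi+19)}{8s}. \tag{10}$$

**Step 2: a lower bound for the class.** Let $A_i$ be the event that the first mention is at position $i$. When $P(A_i)>0$, put $\theta^i_j=P(j\in I\mid A_i)$ and $\nu_i=\sum_j\theta_j^i$. Then $\nu:=\mathbb E|I|=\sum_iP(A_i)\nu_i$.

For $k\ge i$, the prefix of length $k$ determines whether $A_i$ occurs. Jensen's inequality on each $A_i$ therefore gives, for any objective whose view is the prefix length,
$$\mathbb E\psi^2\ge\sum_iP(A_i)\sum_{k\ge i}\frac1{p_k}\Big(\sum_{j>k}\mu(k,j)\theta_j^i\Big)^2. \tag{11}$$

Fix $i$. For $i\le k<s$, put
$$y_k=\sum_{j>k}c_{j-k-1}\theta^i_j,\qquad u_k=\frac1m\sum_{e=0}^{m-1}c_{k-i-e}.$$
By (8), the sum $\sum_ku_kc_{j-k-1}$ equals 1 for $j\ge i+m$, and it is always nonnegative. Positions $i,\dots,i+m-1$ hold at most $m$ mentions, so $\sum_ku_ky_k\ge(\nu_i-m)_+$.

Next, $u_k\le2/\sqrt m$ for all $k$, and $u_k\le c_{k-i-m+1}$ for $k\ge i+2m$. Hence
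$$\sum_ku_k^2\le8+\sum_{d=m+1}^s\frac1{\pi d}\le8+\frac L\pi .$$
Cauchy–Schwarz gives $\sum_ky_k^2\ge(\nu_i-m)_+^2/(L/\pi+8)$. Since $\sum_iP(A_i)\le1$ and $\nu\ge m$, we also have $\sum_iP(A_i)(\nu_i-m)_+^2\ge(\nu-m)^2$. Using (9), (11) and $P(J\in I)=\nu/s$, we obtain
$$\lambda\ge\frac{(\nu-m)^2}{8s\nu\,(L/\pi+8)}\ge\frac{n-2m}{8s\,(L/\pi+8)}. \tag{12}$$

**Step 3: comparison.** For $x=L/\pi\ge0$, we have $(x+14)^2-2>(x+8)(x+19)$. So (10) and (12) give $\lambda>\beta_3$. Finally, $\mu(i,j)>0$ for all $i<j$, and Theorem 4.1(3) applies. ∎

### A.6 Proof of Theorem 4.6

Since the skeleton has independent tokens, every $g\in G_0$ satisfies
$$Tg=\sum_jP(J=j\mid\omega)\,\bar g_j,\qquad\bar g_j=\mathbb Eg(x_j). \tag{13}$$

*Part 1.* If $g\in G_0$ has mean zero, then $\sum_j\bar g_j=0$. The cross terms in (5) then have a nonpositive sum, so
$$\|Tg\|^2\le\frac{\sum_j\bar g_j^2}{\rho s^2}\le\frac{\|g\|^2}{\rho s}.$$
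Thus $\beta_2\le1/(\rho s)$. By (4), $\lambda-\beta_2\ge\gamma/s$, and Theorem 4.1(3) gives both claims.

*Part 2.* Let $V_{\omega j}=\mu(\omega,j)/\sqrt{p_\omega q_j}$, with zero columns where $q_j=0$. This matrix represents a conditional expectation, so $\|V\|\le1$.

Take $K=\lfloor s/(5n)\rfloor$ consecutive blocks $B_1,\dots,B_K$ of length $5n$. Let $a_b$ be the norm of the submatrix of $V$ with $k(\omega)\in B_b$ and $j\in B_b$, taken to be zero if it has no rows. Let $a=\min_ba_b$, attained at the block $B$. Put $\theta_j=1/5$ on $B$ and $\theta_j=0$ elsewhere. Independently for each $j$, position $j$ is a mention with probability $\theta_j$, and otherwise holds its own word $e_j$. This distribution lies in $\mathcal T(n)$.

The function $\psi$ vanishes unless $k(\omega)\in B$, and in that case $\sqrt{p_\omega}\,\psi\le\frac15\sum_{j\in B}V_{\omega j}\sqrt{q_j}$. So $\mathbb E\psi^2\le a^2q(B)/25$, and
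$$\lambda\le a^2/5 .$$
By Theorem 4.1(2), the claim follows if $a=0$, if $t>K$, or if $\lambda\le\beta_t$. Assume that none of these holds.

Let $u_b,v_b$ be leading unit singular vectors of the $b$-th submatrix, extended by zeros. Each of the two families is orthonormal, because the supports are disjoint. By causality, the $K\times K$ matrix $(u_b^\top Vv_{b'})$ is upper triangular, with diagonal entries $a_b$. Its determinant is at least $a^K$, and its singular values are bounded by those of $V$. Hence
$$\sigma_t(V)^{K-t+1}\ge a^K .$$
By (13), the restriction of $T$ to functions supported on the words $e_j$ is represented by $V\operatorname{diag}(\sqrt{1-\theta_j})$. Therefore
$$\tfrac15a^2\ge\lambda>\beta_t\ge\tfrac45\sigma_t(V)^2\ge\tfrac45a^{2K/(K-t+1)}.$$
This forces $t\ge2$ and $a^2<4^{1-K/(t-1)}\le4^{1-K/t}$. Theorem 4.1(2) now gives excess loss at most $(r-1)a^2/5\le r\cdot4^{-K/t}$.

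*Part 3.* Put $\ell=\lfloor n/2\rfloor$, and use the $N$ prefix lengths $0,\ell,\dots,(N-1)\ell$ as views. For each nonzero length $k$, set $\mu(k,j)=1/(Ns)$ for all $j>k$, so that $p_k\le1/N$. Choose $\mu(0,j)$ to make $q_j=1/s$.

By (13), $T$ has rank at most $N$ on $G_0$, so $\beta_{N+1}=0$. In (11), keep for each $i$ only the first available $k\ge i$. At most $\ell$ mentions lie in $\{i,\dots,k\}$, and $\nu_i\le\ell$ if there is no such $k$. It follows that
$$\mathbb E\psi^2\ge\sum_iP(A_i)\frac{(\nu_i-\ell)_+^2}{Ns^2}\ge\frac{(\nu-\ell)^2}{Ns^2}.$$
Since $\ell\le\nu/2$ and $P(J\in I)=\nu/s$, we get $\lambda\ge n/(4Ns)$. Theorem 4.1(3) completes the proof. ∎
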